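# Worst-Case Overfitting in Kernel Ridge Regression with Majorized Spectra and Kolmogorov Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount by which kernel ridge regression (KRR) overfits noise is often predicted from the eigenlearning equations, which treat the kernel eigenfunctions as independent Gaussians. In that model, Kim bounded the noise overfitting coefficient by $O(n^{a+1-\alpha})$ for eigenvalues $O(i^{-\alpha})$ and ridge $\delta=n^{-a}$, $a\ge\alpha-1$. Kim related $\alpha$ to the effective dimension $d_K$, defined through Kolmogorov widths, and asked for matching lower bounds.

We determine the worst case of the actual expected risk, without a Gaussian assumption. Let $\ell_i$ and $\omega_i$ be arbitrary non-increasing envelopes for the eigenvalues and the squared widths. For every $n$ and every $\delta>0$, the largest possible overfitting coefficient equals
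$$1+\frac1\delta\sum_{i=1}^n\min\Big\{\ell_i,\frac{\omega_i}{n}\Big\}$$
up to absolute constants.

For squared widths $O(m^{-2/d_K})$ and $\alpha=1+2/d_K$, it follows that Kim's bound holds over the whole class exactly when $d_K>2$, and is then optimal. It is attained, with input distributions depending on $n$, by the bias-free ReLU neural tangent kernel on a ball of dimension $d\ge3$ and by Matérn kernels with $1<\nu<d/2$. A fixed kernel and distribution with an exact power-law spectrum attain it up to a factor $n^{o(1)}$. Within the eigenlearning equations the optimal exponent is half as large, and we find its sharp constant.

## 1 Introduction

### 1.1 Motivation and Background

A model that nearly interpolates noisy labels may generalize well, lose a constant factor, or fail completely. These outcomes are called benign, tempered and catastrophic overfitting [10]. KRR is a natural setting for studying them, because it describes wide neural networks through the neural tangent kernel (NTK) and because the eigenlearning equations [13] predict its risk from the spectrum.

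Kim [9] analyzed these equations for a ridge $\delta=n^{-a}$. If $\lambda_i\le Ci^{-\alpha}$ with $\alpha>1$, Theorem 6.2 of [9] bounds the predicted noise overfitting coefficient by
$$\mathcal E_0=O\big(1+n^{a+1-\alpha}\big).\tag{1.1}$$
The hypothesis has a geometric source. By a theorem of Takhanov [14], Kolmogorov widths $O(m^{-1/d_K})$ force it, with $\alpha=1+2/d_K$, under every input distribution. This suggests that $a<2/d_K$ always prevents catastrophic overfitting.

### 1.2 Two Questions

Sections 7.3 and 7.4 of [9] leave two questions open. How large can the overfitting coefficient be under a majorized spectrum? What changes when the Gaussian design assumption is relaxed? The bound (1.1) is described there as not sharp. We show that its sharpness depends on the second question.

### 1.3 Main Contributions

1. **The worst case for arbitrary envelopes.** We bound the actual overfitting coefficient of every continuous kernel on a compact domain in terms of its eigenvalues and widths (Theorem 4.1). For each pair of envelopes, each $n$ and each $\delta>0$, some kernel and distribution attain the bound up to an absolute constant (Theorem 4.2).

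2. **The critical ridge exponent.** For eigenvalues $O(i^{-\alpha})$ and squared widths $O(m^{-\beta})$, with $\alpha>1$ and $0\le\beta\le\alpha-1$, the worst-case threshold is
$$a_*=\min\Big\{1,\frac{\alpha-1}{\alpha-\beta}\Big\}.\tag{1.2}$$
Overfitting is benign for $a<a_*$. For $a>a_*$ the worst case has order $n^{a-a_*}$, with an extra factor $\log n$ when $\beta=1$ (Corollary 5.1).

3. **Extremal kernels.** For $\beta>0$, one kernel on $[0,1]$, with uniform inputs, $\lambda_i=i^{-\alpha}$ and $d_K=2/\beta$, has this growth exponent for all $a$ at once (Theorem 5.2). We also find the worst case over input distributions for positively homogeneous kernels on a ball, and for Matérn kernels with $\nu>1$, $\nu\ne d/2$ (Theorem 5.3).

4. **The optimal form of (1.1) in its own model.** For $a>\alpha-1$ the optimal exponent in the eigenlearning equations is $(a+1-\alpha)/2$, and we find the sharp constant. Every summable spectrum satisfies $\liminf\mathcal E_0\le1+a$, so growth can occur only along subsequences (Theorem 6.1).

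### 1.4 Relation to Prior Work

The closest result that makes no assumption on eigenfunctions is due to Mourtada and Rosasco [11]. In the notation of Section 2, their variance bound reads
$$V_n\le\Big(1+\frac{\sup_xK(x,x)}{\delta}\Big)\frac1n\sum_i\frac{\lambda_i}{\lambda_i+\delta/n}.$$
It gives benign overfitting for $a<(\alpha-1)/(\alpha+1)$. The case $\beta=0$ of (1.2) raises this threshold to the optimal value $(\alpha-1)/\alpha$, and decay of the widths raises it further.

Barzilai and Shamir [2] prove high-probability bounds for any ridge, assuming uniform control of sums of squared eigenfunctions. For interpolation these give a variance $\tilde O(n^{2(\alpha-1)})$. Cheng et al. [4] extend that analysis, but have no matching lower bound for dependent features under a weak ridge. They observe divergence numerically for the NTK on a disc. The lower bounds of [12, 5] establish inconsistency of Sobolev kernel interpolation and are of constant order.

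Takhanov [14] uses widths to bound the risk of norm-constrained KRR. Zhou et al. [15] relate the ridgeless eigenlearning coefficient to effective ranks. The variance peak at the interpolation threshold, which underlies the example in Theorem 6.1, is well known [6].

Our proofs use several existing ideas. Exchangeability and rank-one updates are used as in [11]. Monte Carlo weights are a standard comparison in kernel quadrature [1]. Lemma B.1 is related to the comparison of greedy errors with widths in [3], and determinant-maximizing points appear in a greedy form in [14]. The Matérn example combines bump functions and interpolation inequalities, as in [12], with the effect of close sample points studied for ReLU networks in [8].

### 1.5 Organization of the Paper

Sections 2 and 3 give the definitions. Section 4 states the general bounds, and Section 5 applies them to power laws and the effective dimension. Section 6 treats the eigenlearning equations. Section 7 lists open problems and Section 8 concludes. Complete proofs are in the appendices.

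## 2 Preliminaries

### 2.1 Notation and Basic Setup

Throughout, $K$ is a continuous positive semidefinite kernel on a compact set $\mathcal X\subset\mathbb R^d$, and $\mu$ is a Borel probability measure on $\mathcal X$. We write $\mathcal H_K$ for the reproducing kernel Hilbert space and $\Phi(x)=K(x,\cdot)$.

The integral operator of $K$ on $L_2(\mu)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\phi_i$. Finite spectra are padded with zeros. We write $t_+=\max\{t,0\}$, and $\asymp$ for equality up to positive constant factors.

### 2.2 Kernel Ridge Regression

The inputs $x_1,\dots,x_n$ are i.i.d. with law $\mu$. The labels are $y_i=f(x_i)+\eta_i$, with independent centered noise of variance $\epsilon^2$. Let $G$ be the kernel matrix. For $\delta>0$ the estimator is
$$\hat f(x)=\sum_{i=1}^nu_i(x)y_i,\qquad u(x)=(G+\delta I)^{-1}\big(K(x_i,x)\big)_{i=1}^n.$$
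This is the normalization of equations (2.6) and (2.8) in [9]. Define
$$V_n=\mathbb E\int|u(x)|^2\,d\mu(x),\qquad \mathcal E_n=1+V_n.\tag{2.1}$$
For $f=0$, the expected squared error on a fresh noisy label is exactly $\epsilon^2\mathcal E_n$. We call $\mathcal E_n$ the **actual overfitting coefficient**.

### 2.3 The Eigenlearning Equations

The prediction of [13] for $\mathcal E_n$ is
$$\mathcal E_0=\frac{n}{n-\sum_i\mathcal L_i^2},\qquad \mathcal L_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad n=\sum_i\mathcal L_i+\frac\delta\kappa,\tag{2.2}$$
where the last equation determines the effective regularization $\kappa>0$. Among our results, only Theorem 6.1 uses (2.2).

### 2.4 Kolmogorov Widths and Effective Dimension

For $m\ge0$, let
$$w_K(m)=\inf_{\dim L\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(\Phi(x),L),\qquad d_K=\limsup_{m\to\infty}\frac{\log m}{\log(1/w_K(m))},$$
where $L$ ranges over subspaces of $\mathcal H_K$. Neither quantity depends on $\mu$. Ismagilov's inequality [7, 14] states that, for every $\mu$,
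$$\sum_{i>m}\lambda_i\le w_K(m)^2.\tag{2.3}$$
Indeed, the left side is the minimum of $\int\operatorname{dist}(\Phi(x),L)^2d\mu$ over the same subspaces.

## 3 Overfitting Regimes and the Worst Case

As in [10, 9], overfitting is **benign** if the coefficient tends to $1$, **tempered** if it tends to a larger finite limit, and **catastrophic** if it tends to infinity.

Let $\ell=(\ell_i)_{i\ge1}$ and $\omega=(\omega_i)_{i\ge1}$ be non-negative, non-increasing sequences. Let $\mathcal C(\ell,\omega)$ be the class of triples $(\mathcal X,K,\mu)$ such that
$$\lambda_i\le\ell_i\quad\text{and}\quad w_K(i-1)^2\le\omega_i\qquad\text{for all }i\ge1.$$
We study the worst case $\mathcal E_n^*(\ell,\omega)=\sup_{\mathcal C(\ell,\omega)}\mathcal E_n$.

## 4 Sharp Bounds for Majorized Spectra and Widths

### The upper bound

Define
$$T_n=\sum_{i=1}^n\min\Big\{\lambda_i,\frac{w_K(i-1)^2}{n}\Big\},\qquad D_n=\frac1n\sum_{i\ge1}\min\Big\{1,\frac{n\lambda_i}{\delta}\Big\}^2.$$

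**Theorem 4.1 (Upper bound without Gaussian design).** For every $(\mathcal X,K,\mu)$, every $n\ge1$ and every $\delta>0$,
$$V_n\le400\Big(\min\{1,D_n\}+\frac{T_n}{\delta}\Big).$$

*Proof idea.* The quantity $\delta V_n$ is at most the expected sum of the $n$ largest eigenvalues of the posterior covariance operator, which we bound in three steps.

1. Among any finite list of points, the $j$-th largest leave-one-out posterior variance is at most $4w_K(\lfloor j/2\rfloor)^2+2\delta$. Half of the sample therefore makes the posterior variance small outside a set of small measure.
2. The other half serves as a Monte Carlo quadrature rule outside that set. This bounds the expected partial traces of the posterior covariance by partial sums of $\kappa_i=(w_K(i-1)^2+\delta)/n$.
3. The sequences $\lambda_i$ and $\kappa_i$ may cross many times. On each range where $\kappa_i$ is smaller, we project out an optimal Kolmogorov subspace and apply step 2 to the remaining kernel.

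The details are in Appendix B.

### The matching lower bound

**Theorem 4.2 (The worst case).** For all envelopes $\ell,\omega$ as in Section 3, every $n\ge1$ and every $\delta>0$,
$$\frac1{44}\ \le\ \frac{\mathcal E_n^*(\ell,\omega)}{1+\delta^{-1}\sum_{i=1}^n\min\{\ell_i,\omega_i/n\}}\ \le\ 401.$$

*Proof idea.* Place two atoms of mass $1/(2n)$ on the $i$-th coordinate axis, with squared lengths $\delta$ and $\min\{n\ell_i,\omega_i\}$. With constant probability the sample contains the short vector and misses the long one. KRR then fits a constant fraction of the noise at the short vector and extrapolates it to the long one. See Appendix C.

### Discussion

The term $D_n$ is the usual variance of ridge regression. The term $T_n/\delta$ bounds the additional cost of directions that the sample sees only weakly. Neither theorem requires regular decay or a relation between $\delta$ and $n$. For example, exponentially decaying envelopes give $\mathcal E_n^*\asymp1+1/(n\delta)$ for every ridge.

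The bounds extend to targets $f\in\mathcal H_K$. Appendix B shows that
$$0\le\mathbb E\|\hat f-f\|_{L_2(\mu)}^2-\epsilon^2V_n\le400\,(\delta+T_n)\|f\|_{\mathcal H_K}^2.\tag{4.1}$$
For fixed $K$ and $\mu$, dominated convergence gives $T_n\to0$. Hence, when $\delta\to0$, such a target has the same overfitting regime as pure noise.

## 5 Interpretation via Effective Dimension $d_K$

In this section $\delta=n^{-a}$ with fixed $a>0$, and $a_*$ is given by (1.2).

### Power-law envelopes

**Corollary 5.1.** Let $\ell_i=Ci^{-\alpha}$ and $\omega_i=Wi^{-\beta}$, where $C,W>0$, $\alpha>1$ and $0\le\beta\le\alpha-1$. Then
$$\mathcal E_n^*(\ell,\omega)\asymp\begin{cases}1+n^{\,a-\frac{\alpha-1}{\alpha-\beta}},&\beta<1,\\ 1+n^{a-1}\log n,&\beta=1,\\ 1+n^{a-1},&\beta>1.\end{cases}$$
If $a<a_*$, then $\mathcal E_n^*(\ell,\omega)\to1$.

*Proof.* The sequences $\ell_i$ and $\omega_i/n$ cross at an index of order $k=n^{1/(\alpha-\beta)}\le n$. The terms beyond $k$ contribute $O(k^{1-\alpha})=O(k^{1-\beta}/n)$. The sum in Theorem 4.2 therefore has order $n^{-1}\sum_{i\le k}i^{-\beta}$, which gives the three cases.

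If $a<a_*$, then $T_n/\delta\to0$ uniformly over the class. Also $D_n=O(n^{(1+a)/\alpha-1})\to0$, because $a_*\le\alpha-1$. Now apply Theorem 4.1. ∎

The restriction $\beta\le\alpha-1$ loses nothing, since (2.3) already forces $\lambda_i=O(i^{-1-\beta})$. The setting of [9] is $\beta=\alpha-1=2/d_K$, where we obtain the following comparison.

| Effective dimension | Bound (1.1) on $\mathcal E_0$ | Worst case of $\mathcal E_n$ |
|---|---|---|
| $d_K>2$ | $1+n^{a-2/d_K}$ | $1+n^{a-2/d_K}$ |
| $d_K=2$ | $1+n^{a-1}$ | $1+n^{a-1}\log n$ |
| $0<d_K<2$ | $1+n^{a-2/d_K}$ | $1+n^{a-1}$ |

### A fixed kernel with an exact power law

The example in Theorem 4.2 changes with $n$. The same exponents occur for a fixed kernel and distribution.

**Theorem 5.2.** Let $\alpha>1$ and $0<\beta\le\alpha-1$. There is a continuous kernel on $[0,1]$ with $d_K=2/\beta$ such that, under the uniform distribution, $\lambda_i=i^{-\alpha}$ for all $i$ and
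$$\lim_{n\to\infty}\frac{\log\mathcal E_n}{\log n}=(a-a_*)_+\qquad\text{for every }a>0.$$

*Proof idea.* The eigenfunctions are smooth bumps with disjoint supports. The edges of each bump supply short feature vectors at every scale. See Appendix D.

For this spectrum, (2.2) predicts benign or tempered overfitting for every $a$ [9, Theorem 4.2]. The actual overfitting is catastrophic for every $a>a_*$.

### Standard kernels

Call a non-zero kernel **star-shaped** if, for all $x\in\mathcal X$ and $t\in[0,1]$, some $x'\in\mathcal X$ satisfies $\Phi(x')=t\Phi(x)$. A kernel on a ball centered at the origin has this property if it is positively homogeneous, of positive degree, in each argument.

**Theorem 5.3.** Let the suprema below run over all probability measures on $\mathcal X$, separately for each $n$.

(i) Every star-shaped kernel, with any $d_K\in[0,\infty]$, satisfies
$$\limsup_{n\to\infty}\frac{\log\sup_\mu\mathcal E_n}{\log n}=\big(a-\min\{1,2/d_K\}\big)_+.$$
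If moreover $w_K(m)^2\asymp m^{-\beta}$ with $\beta>0$ and $\beta\ne1$, then
$$\sup_\mu\mathcal E_n\asymp1+n^{a-\min\{1,\beta\}}.\tag{5.1}$$

(ii) Let $\mathcal X=[0,1]^d$, and let $\mathcal H_K$ be norm-equivalent to the Sobolev space $H^{\nu+d/2}(\mathcal X)$, as for the Matérn kernel of smoothness $\nu$. If $\nu>1$ and $\nu\ne d/2$, then (5.1) holds with $\beta=2\nu/d$.

*Proof idea.* In (i), points maximizing the Gram determinant replace the coordinate axes of Theorem 4.2. In (ii), the difference of two nearby kernel sections plays the role of the short vector. See Appendix C.

For example, the bias-free ReLU NTK on the unit ball of $\mathbb R^d$ is star-shaped. Its widths equal those on the sphere, so $\beta=1/(d-1)$ [14, Table 1]. For $d\ge3$ its worst case has order $1+n^{a-1/(d-1)}$, which is the bound (1.1).

## 6 Sharp Bounds within the Eigenlearning Equations

**Theorem 6.1.** Let $\mathcal E_0$ be defined by (2.2), with $\delta=n^{-a}$ and $a>0$.

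(i) If $\lambda_i\le Ci^{-\alpha}$ with $\alpha>1$, then for every $n$,
$$\mathcal E_0\le\frac{\alpha+1}{2}+\frac{\sqrt{C(\alpha+1)}}{2}\,n^{(a+1-\alpha)/2}.$$

(ii) If $a>\alpha-1$, there is a fixed positive non-increasing sequence $\lambda_i\le Ci^{-\alpha}$ with
$$\limsup_{n\to\infty}\ n^{-(a+1-\alpha)/2}\,\mathcal E_0=\frac{\sqrt{C(\alpha+1)}}{2}.$$

(iii) Every fixed summable spectrum satisfies $\liminf_{n\to\infty}\mathcal E_0\le1+a$. The constant $1+a$ cannot be lowered.

*Proof idea.* The denominator of $\mathcal E_0$ is $\delta/\kappa+\kappa\sum_i\mathcal L_i^2/\lambda_i$, and the arithmetic–geometric mean inequality eliminates $\kappa$. Equality is approached when the spectrum drops sharply after index $n$. For (iii), a large $\mathcal E_0$ forces $\kappa$ to decrease quickly, whereas $\kappa\ge n^{-1-a}$. See Appendix E.

### Interpretation

Theorem 6.1 answers the question on worst-case growth in Section 7.3 of [9]. With a polynomial ridge, no fixed spectrum gives $\mathcal E_0\to\infty$, and the peaks of $\mathcal E_0$ reach at most the square root of (1.1). The eigenlearning equations therefore cannot produce the catastrophic overfitting of Theorem 5.2 from any fixed spectrum.

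### Limitations of the results

Sections 4 and 5 concern expected risk in the worst case, and a particular distribution may behave much better. The distributions in Theorems 4.2 and 5.3 depend on $n$ and $\delta$. Theorem 5.2 removes this dependence but identifies only the exponent. Theorem 6.1 is a statement about the equations (2.2), and we do not claim that they remain accurate near the peaks.

## 7 Open Problems and Future Directions

### 7.1 The Critical Dimension

For a star-shaped kernel with $w_K(m)^2\asymp1/m$ and $a\ge1$, our bounds place $\sup_\mu\mathcal E_n$ between the orders $n^{a-1}$ and $n^{a-1}\log n$. Which property of the kernel decides its position in this range?

### 7.2 Rough Matérn Kernels

The proof of Theorem 5.3(ii) needs functions in $\mathcal H_K$ to be differentiable. For $\nu\le1$, Theorem 4.1 still applies, but we have not determined the worst case over distributions.

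## 8 Conclusion

Envelopes for the eigenvalues and the Kolmogorov widths determine the worst-case overfitting coefficient of KRR up to absolute constants. For the power-law envelopes $\beta=\alpha-1=2/d_K$, the critical ridge exponent is $\min\{1,2/d_K\}$. The exponent in (1.1) can be halved within the eigenlearning equations. For the actual risk over this class, (1.1) is optimal when $d_K>2$ and fails when $d_K\le2$.

## A Operator Identities

Write $w=w_K$. The arguments here and in Appendix B apply to any continuous map $\Phi$ from $\mathcal X$ into a Hilbert space.

For a finite list $Z$ of points, define
$$S_Z=\sum_{z\in Z}\Phi(z)\otimes\Phi(z),\qquad A_Z=\delta(S_Z+\delta)^{-1},\qquad \|h\|_Z^2=\langle h,A_Zh\rangle,$$
and let $p_Z(x)=\|\Phi(x)\|_Z^2$ be the posterior variance. Minimizing a quadratic gives
$$\|h\|_Z^2=\min_c\Big\{\Big\|h-\sum_{z\in Z}c_z\Phi(z)\Big\|^2+\delta|c|^2\Big\}.\tag{A.1}$$
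In particular, $p_Z(x)$ is at least the squared distance from $\Phi(x)$ to the span of $\Phi(Z)$. If $Z$ is split into lists $Z_1$ and $Z_2$, minimizing first over the coefficients of $Z_1$ gives
$$\|h\|_Z^2=\min_c\Big\{\Big\|h-\sum_{z\in Z_2}c_z\Phi(z)\Big\|_{Z_1}^2+\delta|c|^2\Big\}.\tag{A.2}$$

Let $Jg=\int g\Phi\,d\mu$ for $g\in L_2(\mu)$. Then $J^*J$ is the integral operator of $K$. For the full sample we drop the subscript $Z$ and set $R=J^*AJ$. This is the posterior covariance operator. Its eigenvalues $\rho_1\ge\rho_2\ge\dots$ satisfy $\rho_i\le\lambda_i$, since $A\preceq I$.

The weights are $u_i(x)=\langle\Phi(x_i),(S+\delta)^{-1}\Phi(x)\rangle$. Hence
$$\int|u|^2d\mu=\operatorname{tr}\big(J^*S(S+\delta)^{-2}J\big)=\frac1\delta\operatorname{tr}\big((I-A)\,A^{1/2}JJ^*A^{1/2}\big).\tag{A.3}$$
The operator $I-A$ is a positive contraction of rank at most $n$, and $A^{1/2}JJ^*A^{1/2}$ has the same non-zero eigenvalues as $R$. Therefore
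$$V_n\le\frac1\delta\,\mathbb E\sum_{i=1}^n\rho_i.\tag{A.4}$$

For the lower bounds, let $Z=(x_1,\dots,x_{n-1})$. The Sherman–Morrison formula gives $u_n=A_Z\Phi(x_n)/(p_Z(x_n)+\delta)$. By symmetry of the sample,
$$V_n=n\,\mathbb E_Z\iint\frac{\langle\Phi(x),A_Z\Phi(x')\rangle^2}{(p_Z(x')+\delta)^2}\,d\mu(x)\,d\mu(x').\tag{A.5}$$

Finally, the infimum defining $w(m)$ is attained. Take orthonormal bases of a minimizing sequence of subspaces, padded with zeros, and pass to weak limits $v_1,\dots,v_m$ along a subsequence. Then $\sum_jv_j\otimes v_j\preceq I$, so their span $L$ satisfies
$$\operatorname{dist}(\Phi(x),L)^2\le\|\Phi(x)\|^2-\sum_j\langle v_j,\Phi(x)\rangle^2\le w(m)^2.$$

## B Proof of Theorem 4.1

For $i,j\ge1$, define the non-increasing sequences
$$t_j=4w(\lfloor j/2\rfloor)^2+2\delta,\qquad \kappa_i=\frac{w(i-1)^2+\delta}{n}.$$
Each integer occurs at most twice as $\lfloor j/2\rfloor$, so
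$$\sum_{j=1}^k(t_j+\delta)\le8n\sum_{i=1}^k\kappa_i.\tag{B.1}$$

### Step 1: Leave-one-out variances

**Lemma B.1.** Let $z_1,\dots,z_N\in\mathcal X$, and let $p_i$ be the posterior variance at $z_i$ given the other $N-1$ points. Then the $j$-th largest of $p_1,\dots,p_N$ is at most $t_j$.

*Proof.* Relabel the points so that $p_1\ge\dots\ge p_N$, and put $m=\lfloor j/2\rfloor$. Let $G_j$ be the Gram matrix of $z_1,\dots,z_j$. Let $P$ be the orthogonal projection onto the span of eigenvectors for its $j-m$ smallest eigenvalues. Applying (2.3) to the empirical measure of these points gives
$$\operatorname{tr}(PG_jP)\le j\,w(m)^2.$$

By (A.1), for $i\le j$ and any $c\in\mathbb R^j$ with $c_i=1$,
$$p_i\le c^\top G_jc+\delta(|c|^2-1).$$
Put $q_i=P_{ii}$. If $q_i>0$, choose $c=Pe_i/q_i$, for which $|c|^2=1/q_i$. This gives
$$q_i^2p_i\le(PG_jP)_{ii}+\delta q_i(1-q_i),$$
and the inequality is trivial if $q_i=0$.

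Since $\sum_iq_i=j-m\ge j/2$, we have $\sum_iq_i^2\ge j/4$ and $\sum_iq_i(1-q_i)\le m\le j/2$. Summing over $i\le j$ yields $jp_j/4\le jw(m)^2+\delta j/2$. ∎

### Step 2: Partial traces

**Lemma B.2.** For any deterministic orthonormal family $(g_l)$ of at most $k$ functions in $L_2(\mu)$,
$$\mathbb E\sum_l\langle g_l,Rg_l\rangle\le32\sum_{i=1}^k\kappa_i.$$

*Proof.* Split the sample into $Z_1$ and $Z_2$, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Let $B=\{x:p_{Z_1}(x)>t_k\}$.

Adjoin an independent point with law $\mu$ to $Z_1$. The resulting $n_1+1$ points are exchangeable. By Lemma B.1, only their $k-1$ largest leave-one-out variances can exceed $t_k$, and
$$\mathbb E\int_Bp_{Z_1}\,d\mu\le\frac1{n_1+1}\sum_{j<k}t_j.\tag{B.2}$$

Condition on $Z_1$. For a unit vector $g\in L_2(\mu)$, apply (A.2) with $h=Jg$ and $c_z=g(z)1_{B^c}(z)/n_2$. The sum $\sum_{z\in Z_2}c_z\Phi(z)$ has independent terms and mean $J(g1_{B^c})$. Separating mean and variance gives
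$$\begin{aligned}\mathbb E\big[\langle g,Rg\rangle\mid Z_1\big]&\le\|J(g1_B)\|_{Z_1}^2+\frac1{n_2}\int_{B^c}g^2\,(p_{Z_1}+\delta)\,d\mu\\&\le\|J(g1_B)\|_{Z_1}^2+\frac{t_k+\delta}{n_2}.\end{aligned}$$

The operator $g\mapsto A_{Z_1}^{1/2}J(g1_B)$ has squared Hilbert–Schmidt norm $\int_Bp_{Z_1}d\mu$. Summing over the orthonormal family and using (B.2), we obtain
$$\mathbb E\sum_l\langle g_l,Rg_l\rangle\le\frac1{n_1+1}\sum_{j<k}t_j+\frac{k(t_k+\delta)}{n_2}\le\frac4n\sum_{j=1}^k(t_j+\delta).$$
Now apply (B.1). ∎

### Step 3: Combining eigenvalues and widths

**Lemma B.3.** For all $m\ge0$ and $k\ge1$,
$$\mathbb E\sum_{i=m+1}^{m+k}\rho_i\le32\sum_{i=1}^k\min\{\kappa_i,\kappa_{m+1}\}+k\lambda_{k+1}.$$

*Proof.* First let $m=0$. Let $\Pi$ project onto $\phi_1,\dots,\phi_k$, and put $M=A^{1/2}J$. Then
$$MM^*=M\Pi M^*+M(I-\Pi)M^*.$$
The first summand has trace $\operatorname{tr}(\Pi R)$, and the second has norm at most $\lambda_{k+1}$. Thus $\sum_{i\le k}\rho_i\le\operatorname{tr}(\Pi R)+k\lambda_{k+1}$, and Lemma B.2 gives the claim.

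For general $m$, let $L$ attain $w(m)$ and let $Q$ project onto $L^\perp$. Use primes for the quantities associated with the feature map $Q\Phi$. They satisfy
$$\lambda_i'\le\lambda_i,\qquad w'(r)\le\min\{w(r),w(m)\},\qquad \kappa_i'\le\min\{\kappa_i,\kappa_{m+1}\}.$$
By (A.1),
$$\langle g,R'g\rangle=\min_{h\in L}\ \langle Jg-h,A(Jg-h)\rangle.$$
This equals $\langle g,Rg\rangle$ whenever $AJg\perp L$, a condition of codimension at most $m$. The min–max principle gives $\rho_{m+i}\le\rho_i'$ for every sample. Apply the case $m=0$ to $Q\Phi$. ∎

**Lemma B.4.** For every $k\ge1$,
$$\mathbb E\sum_{i=1}^k\rho_i\le132\Big(\sum_{i=1}^k\min\{\lambda_i,\kappa_i\}+k\lambda_{k+1}\Big).$$

*Proof.* Put
$$\kappa_i^+=\max\{\kappa_i,\lambda_{k+1}\},\qquad \theta_i=\min\{\lambda_i,\kappa_i^+\},\qquad \Theta_j=2^j\theta_{2^j}.$$
Cover $\{1,\dots,k\}$ by the blocks $[2^j,2^{j+1})$ with $0\le j\le\lfloor\log_2k\rfloor$. Call $j$ *spectral* if $\lambda_{2^j}\le\kappa_{2^j}^+$. For such $j$, the sum of $\rho_i$ over the block is at most $2^j\lambda_{2^j}=\Theta_j$.

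Consider a maximal run $p,\dots,q$ of non-spectral indices. On this run, $\kappa_{2^j}\le\kappa_{2^j}^+=\theta_{2^j}$. Either $q+1$ is spectral or $2^{q+1}>k$. In both cases,
$$\lambda_{2^{q+1}}\le\kappa^+_{2^{q+1}}\le\theta_{2^q}.$$
Apply Lemma B.3 with $m=2^p-1$ and with $2^{q+1}-1$ in place of $k$:
$$\mathbb E\sum_{2^p\le i<2^{q+1}}\rho_i\le32\Big(\Theta_p+\sum_{j=p}^q\Theta_j\Big)+2\Theta_q\le66\sum_{j=p}^q\Theta_j.$$

Add these bounds over all runs and all spectral blocks. Since $\theta_i$ is non-increasing, $\sum_j\Theta_j\le2\sum_{i\le k}\theta_i$. Finally, $\theta_i\le\min\{\lambda_i,\kappa_i\}+\lambda_{k+1}$. ∎

### Step 4: Completion of the proof

For $i\le n$, inequality (2.3) gives $w(i-1)^2\ge(n+1-i)\lambda_{n+1}$. The $i$-th term of $T_n$ is therefore at least $(n+1-i)\lambda_{n+1}/n$, and summing gives $n\lambda_{n+1}\le2T_n$. Lemma B.4 with $k=n$ now yields
$$\mathbb E\sum_{i=1}^n\rho_i\le132\,(\delta+3T_n).\tag{B.3}$$
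By (A.4), $V_n\le132+396\,T_n/\delta$. This proves the theorem when $D_n\ge1$.

Suppose $D_n<1$, and let $k$ be the number of eigenvalues exceeding $\delta/n$. Then
$$D_n=\frac kn+\frac n{\delta^2}\sum_{i>k}\lambda_i^2,$$
so $k<n$. Evaluate the first trace in (A.3) in the eigenbasis. For $i\le k$ use $S(S+\delta)^{-2}\preceq A/\delta$. For $i>k$ use $S(S+\delta)^{-2}\preceq S/\delta^2$ and $\mathbb ES=nJJ^*$. Together with Lemma B.4, this gives
$$V_n\le\frac1\delta\,\mathbb E\sum_{i\le k}\rho_i+\frac n{\delta^2}\sum_{i>k}\lambda_i^2\le132\Big(\frac{T_n}\delta+\frac{2k}n\Big)+\frac n{\delta^2}\sum_{i>k}\lambda_i^2.$$
The right side is at most $264D_n+132\,T_n/\delta$. ∎

To prove (4.1), note that the noise average of $\hat f$ is $f-Af$. The squared bias is $\|J^*Af\|^2\le\rho_1\|f\|_{\mathcal H_K}^2$, and (B.3) bounds $\mathbb E\rho_1$.

## C Proofs of Theorems 4.2 and 5.3

**Lemma C.1.** Let $z_1,\dots,z_r\in\mathcal X$ with $r\le n$. Let $d_j$ be the distance from $\Phi(z_j)$ to the span of the other $\Phi(z_l)$, and assume $d_j^2>\delta$ for all $j$. Suppose $\mathcal X$ contains points $z_j'$ and $o$ with $\Phi(z_j')=(\sqrt\delta/d_j)\Phi(z_j)$ and $\Phi(o)=0$. Give each $z_j$ and each $z_j'$ mass $1/(2n)$, and give $o$ the remaining mass. Then
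$$V_n\ge\frac1{16e\,n\delta}\sum_{j=1}^rd_j^2.$$

*Proof.* With probability $(1-1/n)^{n-1}\ge1/e$, the list $Z$ in (A.5) avoids $z_j$ and $z_j'$. In that event $p=p_Z(z_j)\ge d_j^2$. Put $t=\sqrt\delta/d_j$, so that $t^2p\ge\delta$. The integrand of (A.5) at $(x,x')=(z_j,z_j')$ is
$$\Big(\frac{tp}{t^2p+\delta}\Big)^2\ge\frac1{4t^2}=\frac{d_j^2}{4\delta}.$$
This pair has mass $1/(4n^2)$. Sum over $j$. ∎

### Proof of Theorem 4.2

The upper bound follows from Theorem 4.1.

For the lower bound, put $b_i=\min\{n\ell_i,\omega_i\}$, and let $r$ be the number of $i\le n$ with $b_i>\delta$. Take the linear kernel on the subset of $\mathbb R^n$ consisting of $0$ and the points $\sqrt{b_i}\,e_i$ and $\sqrt\delta\,e_i$ for $i\le r$. Use the measure of Lemma C.1.

For $i\le r$,
$$\lambda_i=\frac{b_i+\delta}{2n}\le\ell_i,\qquad w(i-1)^2\le b_i\le\omega_i,$$
and both quantities vanish for $i>r$. The example therefore lies in $\mathcal C(\ell,\omega)$.

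Let $Y=(n\delta)^{-1}\sum_{i\le n}b_i$. The indices $i>r$ contribute at most $1$ to $Y$, so Lemma C.1 gives
$$\mathcal E_n\ge1+\frac{Y-1}{16e}\ge\frac{1+Y}{44}.\qquad∎$$

### Proof of Theorem 5.3(i)

Suppose $r\le n$ and $w(r-1)^2>\delta$. Choose $z_1,\dots,z_r$ to maximize the Gram determinant. The maximum is positive because $w(r-1)>0$.

The determinant equals $d_j^2$ times the determinant of the other points. Hence $z_j$ maximizes the distance to their span, and $d_j\ge w(r-1)$. The kernel is star-shaped, so Lemma C.1 applies. Combining it with Theorem 4.1 gives
$$\frac1{44}\Big(1+\max_{r\le n}\frac{r\,w(r-1)^2}{n\delta}\Big)\le\sup_\mu\mathcal E_n\le401\Big(1+\frac1{n\delta}\sum_{m<n}w(m)^2\Big).\tag{C.1}$$
For those $r$ with $w(r-1)^2\le\delta$, the lower bound follows from $\mathcal E_n\ge1$.

By the definition of $d_K$,
$$\liminf_{m\to\infty}\frac{\log(1/w(m)^2)}{\log m}=\frac2{d_K}.$$
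The right side of (C.1) therefore has upper growth exponent at most $(a-\min\{1,2/d_K\})_+$. The choices $r=1$ and $r=n$ on the left give the reverse inequality. If $w(m)^2\asymp m^{-\beta}$ with $\beta\ne1$, both sides of (C.1) have the order stated in (5.1). ∎

### Proof of Theorem 5.3(ii)

Constants here depend only on the kernel. We use two standard estimates.

First, extend $g\in\mathcal H_K$ boundedly and linearly to a periodic function on a larger cube. If its $m$ lowest Fourier coefficients vanish, Cauchy–Schwarz gives $\|g\|_\infty\le Cm^{-\nu/d}\|g\|_{\mathcal H_K}$. By duality, $w(m)^2=O(m^{-\beta})$. Theorem 4.1 now gives the upper bound in (5.1).

Second, since $\nu>1$, for $0<s\le1$ we have
$$\|\nabla g\|_\infty\le C_1\big(s^{\nu-1}\|g\|_{\mathcal H_K}+s^{-1-d/2}\|g\|_{L_2([0,1]^d)}\big).\tag{C.2}$$
To see this, use an extension to $\mathbb R^d$ that is bounded on both $L_2$ and $H^{\nu+d/2}$. Split $\int|\xi||\hat g(\xi)|\,d\xi$ at $|\xi|=1/s$ and apply Cauchy–Schwarz to each part.

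**The distribution.** Let $n\ge2$ and $N=M^d\le n$, with $M$ a positive integer. Divide $\mathcal X$ into $N$ open cubes of side $r=1/M$, with centers $z_j$. Put
$$h=C_0\sqrt\delta\,r^{1-\nu},\qquad z_j'=z_j+he_1,$$
where $C_0$ is chosen below. Assume $h\le r/4$, which is a condition of the form $\delta\le cN^{-\beta}$.

Let $\mu$ consist of Lebesgue measure with weight $N/(2n)$, atoms of mass $1/(4n)$ at all $z_j$ and $z_j'$, and the remaining mass at the origin. Each open cube has mass $1/n$.

Fix $j$. Consider the event that exactly one point of the list $Z$ in (A.5) lies in the $j$-th cube, and that this point is $z_j$. Its probability is $\frac14(1-1/n)^{n-1}\ge1/(4e)$. We work on this event, and set $p=p_Z(z_j')$ and $g=A_Z\Phi(z_j')$.

**A lower bound on $p$.** Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(y)=y_1$ for $|y|\le1/4$. The function $b(x)=\psi((x-z_j)/r)$ vanishes on $Z$. It satisfies $b(z_j')=h/r$ and $\|b\|_{\mathcal H_K}^2\le C_2r^{-2\nu}$. By (A.1),
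$$p\ge\frac{b(z_j')^2}{\|b\|_{\mathcal H_K}^2}\ge\frac{C_0^2}{C_2}\,\delta.$$
Choose $C_0=2\sqrt{C_2}$, so that $p\ge4\delta$.

**A lower bound on $g$.** We have $g(z_j')=p$. Pairing the identity $(S_Z+\delta)g=\delta\Phi(z_j')$ with $g$ gives
$$\sum_{z\in Z}g(z)^2+\delta\|g\|_{\mathcal H_K}^2=\delta p.$$
Thus $|g(z_j)|\le\sqrt{\delta p}\le p/2$. Consequently,
$$\|\nabla g\|_\infty\ge\frac p{2h},\qquad \|g\|_{\mathcal H_K}\le\sqrt p\le\frac p{2\sqrt\delta}=C_0r^{1-\nu}\frac p{2h}.$$
Apply (C.2) with $s=\theta r$, where the constant $\theta\in(0,1]$ satisfies $C_0C_1\theta^{\nu-1}\le1/2$. We obtain $\|g\|_{L_2([0,1]^d)}\ge c\,r^{1+d/2}p/h$. Hence
$$\frac{\int g^2d\mu}{(p+\delta)^2}\ge c'\,\frac Nn\,\frac{r^{d+2}}{h^2}=c''\,\frac{N^{-\beta}}{n\delta}.$$

Summing the contributions of $x'=z_j'$ in (A.5) gives $V_n\ge cN^{1-\beta}/(n\delta)$.

If $\beta<1$ and $a>\beta$, take $M=\lfloor n^{1/d}\rfloor$. If $\beta>1$ and $a>1$, take $M=1$. In both cases $\delta\le cN^{-\beta}$ for large $n$, and the lower bound in (5.1) follows. For the remaining values of $a$ it follows from $\mathcal E_n\ge1$. ∎

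## D Proof of Theorem 5.2

**The kernel.** Choose consecutive intervals $I_i\subset[0,1]$ whose lengths $q_i$ sum to $1$ and are proportional to
$$\begin{cases}i^{-(\alpha-\beta)}\log^{-2}(i+1),&i\text{ not a power of }2,\\ i^{-\alpha}\,2^{\sqrt j},&i=2^j.\end{cases}$$
This sequence is summable because $\alpha-\beta\ge1$.

Let $\phi_i$ be the bump $\exp(-1/(s(1-s)))$, moved affinely from $(0,1)$ to $I_i$, extended by zero and normalized in $L_2[0,1]$. Set
$$K(x,y)=\sum_{i\ge1}i^{-\alpha}\phi_i(x)\phi_i(y),\qquad c_i=\max_{x\in I_i}K(x,x)\asymp\frac{i^{-\alpha}}{q_i}.$$
In the two cases above, $c_i\asymp i^{-\beta}\log^2(i+1)$ and $c_{2^j}\asymp2^{-\sqrt j}$, respectively. The supports are disjoint and $c_i\to0$, so the series converges uniformly. Thus $K$ is continuous and $\lambda_i=i^{-\alpha}$.

**Its widths.** The set $\Phi([0,1])$ is a union of orthogonal segments from the origin, with squared lengths $c_i$. The number of $c_i$ exceeding $t$ is $t^{-1/\beta+o(1)}$ as $t\to0$, since the powers of $2$ contribute only $O(\log^2(1/t))$. Their decreasing rearrangement therefore satisfies $c_m^*=m^{-\beta+o(1)}$. Moreover,
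$$\tfrac12c_{2m}^*\le w(m)^2\le c_{m+1}^*.$$
For the upper bound, use the span of the $m$ longest segments. For the lower bound, apply (2.3) to the uniform measure on $2m$ points whose features are orthogonal with squared length $c_{2m}^*$.

Hence $d_K=2/\beta$. Applying Corollary 5.1 with width exponents $\beta'\uparrow\beta$ gives $\mathcal E_n\le n^{(a-a_*)_++o(1)}$.

**The contribution of one interval.** Suppose $q_i\le1/n$ and $c_i\ge2\delta$. With probability at least $1/e$, the list $Z$ misses $I_i$. Then $A_Z\Phi(x')=\Phi(x')$ for $x'\in I_i$. Since $\int K(x,x')^2dx=\lambda_iK(x',x')$, the points $x'\in I_i$ contribute to (A.5) at least
$$\frac{n\lambda_i}e\int_{I_i}\frac{K(x',x')}{(K(x',x')+\delta)^2}\,dx'.$$

In the rescaled coordinate $s\in(0,1)$, we have $K(x',x')=c_ie^{-y(s)}$, where
$$y(s)=\frac2{s(1-s)}-8,\qquad |y'(s)|\le\frac{(y(s)+8)^2}2.$$
The set where $\delta\le K(x',x')\le2\delta$ therefore occupies a fraction at least $2\log2/(8+\log(c_i/\delta))^2$ of $I_i$. On this set the integrand is at least $2/(9\delta)$. The $c_i$ are bounded, so for large $n$ the contribution of $I_i$ is at least
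$$c\,\frac{n\,\lambda_i\,q_i}{\delta\log^2n},\tag{D.1}$$
with $c>0$ independent of $i$ and $n$.

**Case $a>(\alpha-1)/(\alpha-\beta)$.** Let $k=\lceil n^{1/(\alpha-\beta)}\rceil$, and use the indices $i\in[k,2k]$ that are not powers of $2$. They satisfy
$$q_i\asymp\frac1{n\log^2n},\qquad c_i=n^{-\beta/(\alpha-\beta)+o(1)}.$$
Since $\beta\le\alpha-1$, both conditions for (D.1) hold for large $n$. Summing gives
$$V_n\ge\frac{c\,k^{1-\alpha}}{\delta\log^4n}=n^{\,a-\frac{\alpha-1}{\alpha-\beta}-o(1)}.$$

**Case $a>1$.** Let $i=2^j$ be the first power of $2$ with $q_i\le1/n$. Then $q_i\asymp1/n$ and $j=O(\log n)$, so $c_i=n^{-o(1)}\ge2\delta$ for large $n$. Since $\lambda_i\asymp c_iq_i$, the bound (D.1) gives $V_n\ge n^{a-1-o(1)}$.

These two cases, together with $\mathcal E_n\ge1$, prove the matching lower bound. ∎

## E Proof of Theorem 6.1

**Part (i).** Put $y=\sum_i\mathcal L_i^2=n(1-1/\mathcal E_0)$. By (2.2),
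$$\frac n{\mathcal E_0}=\frac\delta\kappa+\sum_i\mathcal L_i(1-\mathcal L_i)=\frac\delta\kappa+\kappa\sum_{\lambda_i>0}\frac{\mathcal L_i^2}{\lambda_i}.\tag{E.1}$$
Since $0\le\mathcal L_i^2\le1$, rearrangement gives $\sum_ii^\alpha\mathcal L_i^2\ge\int_0^yt^\alpha dt$. Using $1/\lambda_i\ge i^\alpha/C$ and the arithmetic–geometric mean inequality, we get
$$\frac n{\mathcal E_0}\ge2\sqrt{\frac{\delta\,y^{\alpha+1}}{C(\alpha+1)}}.$$
Equivalently,
$$\mathcal E_0\Big(1-\frac1{\mathcal E_0}\Big)^{(\alpha+1)/2}\le\frac{\sqrt{C(\alpha+1)}}2\,n^{(a+1-\alpha)/2}.$$
By Bernoulli's inequality, the left side is at least $\mathcal E_0-(\alpha+1)/2$.

**Part (ii).** Fix $b>a/(\alpha-1)$. Define $n_1=2$, $m_j=\lceil n_j^b\rceil$ and $n_{j+1}=m_j^2$. Set $\lambda_i=Cm_j^{-\alpha}$ for $n_j<i\le m_j$, and $\lambda_i=Ci^{-\alpha}$ for all other $i$. This sequence is positive, non-increasing and bounded by $Ci^{-\alpha}$.

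Along $n=n_j$,
$$\tau:=\sum_{i>n}\lambda_i=O(m_j^{1-\alpha})=o(\delta),$$
$$H:=\sum_{i\le n}\frac1{\lambda_i}\le\frac1C\Big(\sum_{i\le n}i^\alpha+m_{j-1}^{\alpha+1}\Big)\sim\frac{n^{\alpha+1}}{C(\alpha+1)}.$$
The equation for $\kappa$ can be written as
$$z:=\sum_{i\le n}(1-\mathcal L_i)=\frac\delta\kappa+\sum_{i>n}\mathcal L_i.$$
The first expression gives $z\le\kappa H$, and the second gives $z\le(\delta+\tau)/\kappa$. Therefore
$$n-\sum_i\mathcal L_i^2\le\sum_{i\le n}(1-\mathcal L_i^2)\le2z\le2\sqrt{H(\delta+\tau)}.$$
It follows that $\mathcal E_0\ge(1-o(1))\frac12\sqrt{C(\alpha+1)}\,n^{(a+1-\alpha)/2}$ along this subsequence. Part (i) gives the reverse inequality.

**Part (iii).** Let $s_n=1/\kappa$ at sample size $n$, and define
$$F_n(s)=\sum_i\frac{\lambda_is}{1+\lambda_is}+n^{-a}s.$$
This function is concave, $F_n(s_n)=n$, and $F_{n+1}\le F_n$. By (E.1), $s_nF_n'(s_n)=n/\mathcal E_0(n)$. Hence
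$$n+1\le F_n(s_{n+1})\le n+\frac n{\mathcal E_0(n)}\Big(\frac{s_{n+1}}{s_n}-1\Big),$$
that is, $s_{n+1}/s_n\ge1+\mathcal E_0(n)/n$. Since $s_N\le N^{1+a}$,
$$\prod_{n<N}\Big(1+\frac{\mathcal E_0(n)}n\Big)\le\frac{N^{1+a}}{s_1}.$$
If $\mathcal E_0(n)\ge b$ for all large $n$, the product is at least a constant times $N^b$. Thus $b\le1+a$.

For sharpness, Theorem 4.2 of [9] gives $\mathcal E_0\to\alpha'$ when $\lambda_i=i^{-\alpha'}$ and $1<\alpha'<1+a$. Let $\alpha'\uparrow1+a$. ∎
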